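# A Two-Sided Nonlinear Chung's Lemma and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Chung's Lemma of Jiang, Li, Milzarek and Qiu bounds the solutions of a linear recursion from above, under a convexity and a slow-variation condition. We replace it by a two-sided estimate for recursions driven by arbitrary concave maps and arbitrary nonnegative errors. A single scalar condition determines the largest solution within a factor 2, and this factor is optimal. We then show that the estimate describes the algorithms themselves. Under a general Polyak–Łojasiewicz (PL) condition, it gives the worst-case error of stochastic gradient descent (SGD) for every schedule in the usual step size range, and that of random reshuffling (RR) for every decaying schedule, up to universal constants in the error and in the PL modulus. As a consequence, we find the exact orders for constant, polynomial, exponential and cosine step sizes. For PL exponents $\theta>\frac12$, the logarithms in the known rates can be removed for the first three rules, but not for the others' exponential counterpart.

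## 1 Introduction

Many convergence proofs in stochastic optimization end with a scalar recursion. The model case goes back to Chung (1954): if $a_{k+1}\le(1-ck^{-p})a_k+dk^{-p-q}$ with $0<p<1$, then $a_k=O(k^{-q})$. To handle other step size rules, Jiang, Li, Milzarek and Qiu (2024), cited below as JLMQ, study
$$a_{k+1}\le\Big(1-\frac1{s(b_k)}\Big)a_k+\frac1{t(b_k)}.\tag{1}$$

> **Generalized Chung's Lemma (JLMQ, Theorem 2.1, informal).** Suppose that $s\ge1$, that $r=s/t$ is convex, and that $(b_{k+1}-b_k)r'(b_k)t(b_k)\ge-1+1/\lambda_{k+1}$ for a positive nondecreasing sequence $\{\lambda_k\}$. Then
> $$a_K\le\lambda_Kr(b_K)+(a_0-\lambda_0r(b_0))\prod_{k<K}\big(1-1/s(b_k)\big).$$

This result has three limitations. First, its hypotheses fail near the end of exponential and cosine schedules, where a separate extension lemma is needed. Second, it is linear, whereas the $(\theta,\mu)$-PL condition leads to
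$$a_{k+1}\le(1+\ell_1\alpha_k^\tau)a_k-\ell_2\alpha_ka_k^{2\theta}+\ell_3\alpha_k^\tau,\tag{2}$$
which must first be relaxed to the form (1). Third, it is one-sided, so it cannot tell whether a logarithm in a rate comes from the relaxation, from the recursion, or from the algorithm. This leads to the following question.

> Is there one formula that bounds such recursions from above and below for all step sizes, and is it attained by the stochastic methods themselves?

### 1.1 Contributions

▶ **Nonlinear Chung's Lemma.** Our main result needs no regularity of the step sizes or the errors.

> **Nonlinear Chung's Lemma (informal Theorem 2.1).** Let $a_0\le e_0$ and $a_{k+1}\le F_k(a_k)+e_{k+1}$, with $F_k$ concave and $F_k(0)=0$. Let $z_k(y)$ be the smallest value at time $k$ from which the error-free recursion can still reach $y$ at time $K$. Put
> $$R=\inf\Big\{y>0:\sum_{k=0}^K\frac{e_k}{z_k(y)}\le1\Big\}.$$
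> Then the largest possible value of $a_K$ lies in $[R,2R]$.

Both constants are optimal. The theorem applies directly to (2), and for (1) it implies the bound of JLMQ.

▶ **The lemma is attained by SGD and RR.** For every SGD schedule, we turn the weights $e_k/z_k(R)$ into a smooth PL function on which the last iterate matches the bound (Theorem 3.3). For RR, one finite sum gives a lower bound for all horizons, schedules and permutations at once. This bound is matched for decaying schedules (Theorem 3.4).

▶ **Exact rates.** Table 1 lists the consequences for the four rules studied by JLMQ. Each of their bounds in the table is either improved or shown to be tight for the algorithm.

| Step size | Upper bound of JLMQ | Here, $\theta=\frac12$ | Here, $\theta\in(\frac12,1]$ |
|---|---|---|---|
| Constant | $(\log T/T)^\omega$ | tight | $\Theta(T^{-\omega})$ |
| Cosine | $((\log T)^{\varrho/(2p+\varrho)}/T)^\omega$ | tight | $\Theta(T^{-\omega})$ |
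| Polynomial, SGD | $T^{-\omega}$ | tight | tight |
| Polynomial, RR | $(\log T/T)^\omega$ | $\Theta(T^{-\omega})$ if $K\ge N$ | $\Theta(T^{-\omega})$ |
| Exponential | $(\log K/T)^\omega$ | tight | tight |

*Table 1: Worst-case errors with tuned parameters (Theorem 3.6). Here $T=K$ for $K$ steps of SGD, and $T=\sqrt NK$ for $K$ epochs of RR with $N$ components. The exponents are defined in Section 3.4. Earlier bounds are quoted from the theorems of JLMQ.*

### 1.2 Related Works

▶ **Recursive inequalities.** Non-asymptotic estimates for polynomial steps appear in Moulines and Bach (2011) and Fontaine et al. (2021). Li et al. (2021) treat exponential and cosine steps for $\theta=\frac12$. Fatkhullin et al. (2022) study nonlinear recursions with tuned polynomial steps and show that their exponent is tight for the recursion. Neri and Powell (2022) give quantitative convergence results for general recursive inequalities. Our quantity $R$ is modeled on the Luxemburg norm of Orlicz spaces. We know of no earlier estimate within a universal factor for arbitrary concave maps.

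▶ **Lower bounds for SGD.** Masiha et al. (2026) prove oracle lower bounds of order $K^{-1/(4\theta-1)}$, on a sublevel-set class when $\theta>\frac12$; see also Ou and Wang (2026) for $\theta=\frac12$. So the best exponent for SGD is known, but these results do not give the error of a prescribed schedule. For convex problems, Grimmer and Shen (2026) and Condat and Richtárik (2026) obtain exact schedule-dependent bounds. Placing the noise of each step in a new coordinate, which carries a bump with flat ends, is an idea of Drori and Shamir (2020). Our construction makes it compatible with a global PL inequality.

▶ **Lower bounds for RR.** For $\theta=\frac12$, the upper bounds scale as $L^2/(\mu^3NK^2)$ up to logarithms (Ahn et al., 2020). For constant steps, Cha et al. (2023) prove lower bounds of order $L\sigma^2/(\mu^2NK^2)$ for RR and $L^2\sigma^2/(\mu^3N^2K^2)$ for arbitrary permutations. The survey of Emmanouilidis (2026) records the remaining gap of $L/\mu$ for RR. A special case of Theorem 3.6(a) closes it for epoch step sizes at most $1/(2L)$. We know of no earlier matching lower bound for RR with $\theta>\frac12$.

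## 2 Nonlinear Chung's Lemma

Let $F_0,\dots,F_{K-1}:\mathbb R_+\to\mathbb R$ be continuous and concave with $F_k(0)=0$, and let $e_0,\dots,e_K\ge0$. We consider nonnegative sequences with
$$a_0\le e_0,\qquad a_{k+1}\le F_k(a_k)+e_{k+1}\quad(0\le k<K).\tag{3}$$
Let $A$ be the supremum of $a_K$ over all such sequences.

The maps $F_k$ need not be monotone, so we set
$$\bar F_k(a)=\max_{[0,a]}F_k,\qquad P_K=\mathrm{id},\qquad P_k=P_{k+1}\circ\bar F_k.$$
These functions are continuous, concave and nondecreasing, and they vanish at $0$. For $y>0$, define
$$z_k(y)=\inf\{z\ge0:P_k(z)\ge y\}\in(0,\infty],\qquad Q(y)=\sum_{k=0}^K\frac{e_k}{z_k(y)},$$
and let $R=\inf\{y>0:Q(y)\le1\}$.

For $c\ge1$, concavity gives $z_k(cy)\ge cz_k(y)$, and hence $Q(cy)\le Q(y)/c$. Thus $R$ is finite. It is nondecreasing in each $e_k$, and multiplying all errors by $c\ge1$ multiplies it by at most $c$.

**Theorem 2.1 (Nonlinear Chung's Lemma).** *For every $y>0$ we have $A\le y(1+Q(y))$. Moreover,*
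$$R\le A\le2R.$$

*Proof.* Let $\bar a_0=e_0$ and $\bar a_{k+1}=\bar F_k(\bar a_k)+e_{k+1}$. By induction, the values reachable at time $k$ fill the interval $[0,\bar a_k]$. Hence $A=\bar a_K$.

*Upper bound.* Fix $y>0$, write $z_k=z_k(y)$, and put $V_k(a)=\max\{y,P_k(a)\}$. This function equals $y$ for $a\le z_k$. If $z_k<\infty$, concavity bounds the slopes of $P_k$ beyond $z_k$ by $P_k(z_k)/z_k=y/z_k$. So $V_k$ is $(y/z_k)$-Lipschitz in all cases. Since $V_{k+1}\circ\bar F_k=V_k$, we obtain
$$V_0(\bar a_0)\le y+\frac{ye_0}{z_0},\qquad V_{k+1}(\bar a_{k+1})\le V_k(\bar a_k)+\frac{ye_{k+1}}{z_{k+1}}.$$
Summing gives $A\le V_K(\bar a_K)\le y(1+Q(y))$. Letting $y\downarrow R$ yields $A\le2R$.

*Lower bound.* Fix $y>A$. The sequence $P_k(\bar a_k)$ is nondecreasing and ends at $A$, so $\bar a_k<z_k$ for all $k$. We claim that
$$\frac{\bar a_{k+1}}{z_{k+1}}\ge\frac{\bar a_k}{z_k}+\frac{e_{k+1}}{z_{k+1}}.$$
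This is clear if $z_k=\infty$. Otherwise $P_{k+1}(\bar F_k(z_k))=y$, so $z_{k+1}\le\bar F_k(z_k)$. Concavity then gives
$$\bar F_k(\bar a_k)\ge\frac{\bar a_k}{z_k}\bar F_k(z_k)\ge\frac{\bar a_k}{z_k}z_{k+1},$$
which proves the claim. Summing and using $z_K=y$, we find $Q(y)\le A/y<1$. Hence $R\le y$ for every $y>A$. ∎

**Example 2.2.**

(a) If $F_k(a)=c_ka$ with $c_k\ge0$, then $A=R=\sum_ke_k\prod_{i\ge k}c_i$, the classical expansion. So the lower constant is optimal.

(b) Let $K=1$, $F_0(a)=a-a^2$, $e_0=\frac12$ and $e_1=\frac14$. Then $A=\frac12$. For $y>\frac14$ we have $z_0(y)=\infty$ and $Q(y)<1$. Thus $A=2R$, and the upper constant is optimal even for (2).

(c) Let $F_k(a)=a/(1+h_ka)$ with $h_k\ge0$, and put $H_k=\sum_{i\ge k}h_i$. Then $Q(y)=\sum_ke_k(1/y-H_k)_+$. An error with $H_k\ge1/y$ does not contribute, however large it is.

**Remark 2.3.** The hypotheses of JLMQ enter their proof through the inequality
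$$1/t(b_k)\le\lambda_{k+1}r(b_{k+1})-\big(1-1/s(b_k)\big)\lambda_kr(b_k).$$
Inserting it into Example 2.2(a) makes the sum telescope to their bound. For (2), Theorem 2.1 applies with $F_k(a)=(1+\ell_1\alpha_k^\tau)a-\ell_2\alpha_ka^{2\theta}$, without linearization and without any restriction on $\alpha_k>0$.

**A closed form.** A *modulus* is a convex, $\ell$-Lipschitz function $\phi:\mathbb R_+\to\mathbb R_+$ that vanishes only at $0$. It is an increasing bijection, and $\phi(a)/a$ is nondecreasing. For positive $\Delta,\kappa,\alpha_k,\nu_k$, consider
$$a_0\le\Delta,\qquad a_{k+1}\le a_k-\kappa\alpha_k\phi(a_k)+\alpha_k\nu_k.\tag{4}$$
We write $A_\kappa$ and $R_\kappa$ for the corresponding values of $A$ and $R$.

Let $\Phi_h$ be the time-$h$ flow of $\dot a=-\phi(a)$. We will use the estimates
$$\Phi_h(ca)\le c\,\Phi_h(a)\ \ (c\ge1),\qquad a-h\phi(a)\le\Phi_h(a),\qquad\Phi_{2h}(a)\le a-h\phi(a)\ \ (\ell h\le\tfrac12).\tag{5}$$
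The first holds because the relative decay rate $\phi(a)/a$ is nondecreasing. The other two follow by integrating $(1-\ell\tau)\phi(a)\le\phi(\Phi_\tau(a))\le\phi(a)$ over $\tau$.

The nonlinear counterpart of the ratio $s/t$ is the noise floor $r_k=\phi^{-1}(\nu_k)$. Define
$$S(\varepsilon)=\sum_{k<K:\ r_k<\varepsilon}\alpha_k,\qquad M_\gamma=\sup_{0<\varepsilon\le\Delta}\Phi_{\gamma S(\varepsilon)}(\varepsilon).$$
Thus $S(\varepsilon)$ is the total length of the steps whose noise floor lies below $\varepsilon$.

**Proposition 2.4.**

(a) *If $\kappa\ell\alpha_k\le\frac12$ for all $k$, then $A_\kappa\ge M_{2\kappa}/\max\{1,\kappa\}$.*

(b) *If $\kappa\ell\alpha_k\le1$ for all $k$ and $\Delta\ge r_0\ge\dots\ge r_{K-1}$, then $A_\kappa\le\lambda M_\gamma$ for $0<\gamma<\kappa$, where $\lambda=\max\{1,1/(\kappa-\gamma)\}$.*

*Proof.* (a) Fix $\varepsilon\le\Delta$ and let $a_0=\varepsilon/\max\{1,\kappa\}$. If $r_k\ge\varepsilon$, set $a_{k+1}=a_k$. This satisfies (4), since $\kappa\phi(a_k)\le\phi(\varepsilon)\le\nu_k$. Otherwise set $a_{k+1}=\Phi_{2\kappa\alpha_k}(a_k)$, which satisfies (4) by (5). Then $a_K=\Phi_{2\kappa S(\varepsilon)}(a_0)$, and the first estimate in (5) gives the claim.

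(b) We use a maximum estimate familiar from input-to-state stability. Let $b=\max\{a_k,\lambda r_k\}$. Then $\nu_k\le\phi(b)/\lambda\le(\kappa-\gamma)\phi(b)$. The right side of (4) is nondecreasing in $a_k$, so $a_{k+1}\le b-\gamma\alpha_k\phi(b)\le\Phi_{\gamma\alpha_k}(b)$. With $H_j=\sum_{k=j}^{K-1}\alpha_k$, iteration and (5) give
$$a_K\le\lambda\max\Big\{\Phi_{\gamma H_0}(\Delta),\ \max_{j<K}\Phi_{\gamma H_j}(r_j)\Big\}.\tag{6}$$
Finally, $H_0\ge S(\Delta)$, and $H_j\ge S(r_j)$ by monotonicity of $\{r_k\}$. ∎

## 3 Exact Rates of Stochastic Methods under the $\phi$-PL Condition

### 3.1 Assumptions and Descent Properties

**Definition 3.1.** Let $\phi$ be a modulus. A differentiable function $f$ with $f^*=\inf f>-\infty$ is *$\phi$-PL* if $\|\nabla f(x)\|^2\ge2\phi(f(x)-f^*)$ for all $x$.

This is a global Kurdyka–Łojasiewicz condition of the type used by Fatkhullin et al. (2022). The condition of JLMQ has $\mu a^{2\theta}$ in place of $\phi(a)$. For $\theta>\frac12$, only constant functions satisfy that condition globally while being $L$-smooth (Masiha et al., 2026, Theorem 2.1). We therefore use the modulus $\phi_\theta$ that equals $\mu a^{2\theta}$ on $[0,\Delta]$ and follows its tangent line beyond $\Delta$. Since $\phi_\theta(a)\le\mu a^{2\theta}$, this assumption is weaker. For $\theta=\frac12$ the two coincide.

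We study two methods on $\phi$-PL functions, started at a point with $f(x^0)-f^*\le\Delta$. Throughout, $\sigma>0$.

- **SGD.** The update is $x^{k+1}=x^k-\alpha_kg^k$ with $0<\alpha_k\le1/L$. The function $f$ is $L$-smooth. Given the past, $g^k$ has mean $\nabla f(x^k)$ and variance at most $\sigma^2$. We set $\nu_k=L\sigma^2\alpha_k/2$.
- **RR.** Here $f=\frac1N\sum_if_i$ with $N\ge2$, each $f_i$ is $L$-smooth, and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma^2$ everywhere. Epoch $k$ takes one gradient step of size $\alpha_k/N$ on each $f_i$, in a fresh uniformly random order, where $0<\alpha_k\le1/(2L)$. We set $\nu_k=L^2\sigma^2\alpha_k^2/(2N)$.

For a given method and schedule, let $\mathcal E$ be the supremum of $\mathbb E[f(x^K)-f^*]$ over all such instances in all dimensions. A schedule is *decaying* if it is nonincreasing and $r_0\le\Delta$. Constant schedules are allowed.

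We assume $\ell\le c_0L$, where $c_0\le\frac1{50}$ is a universal constant fixed in Section 3.3. This says that the condition number exceeds a constant.

**Lemma 3.2.** *The sequence $a_k=\mathbb E[f(x^k)-f^*]$ satisfies (4), with $\kappa=2-L\max_k\alpha_k$ for SGD and $\kappa=\frac12$ for RR.*

*Proof.* For SGD, smoothness gives
$$a_{k+1}\le a_k-\alpha_k(1-L\alpha_k/2)\,\mathbb E\|\nabla f(x^k)\|^2+\alpha_k\nu_k.$$
For RR, Mishchenko et al. (2020, proof of Theorem 4) show under the above assumptions that
$$a_{k+1}\le a_k-\tfrac{\alpha_k}4\,\mathbb E\|\nabla f(x^k)\|^2+\alpha_k\nu_k;$$
see also Section 3.1 of JLMQ. Jensen's inequality gives $\mathbb E\|\nabla f(x^k)\|^2\ge2\phi(a_k)$. ∎

### 3.2 The Analysis of SGD

**Theorem 3.3 (Worst-case error of SGD).** *For every schedule and every $\delta\in(0,1]$,*
$$\frac\delta{25}\,R_{2(1+\delta)^2}\ \le\ \mathcal E\ \le\ 2R_{2-L\max_k\alpha_k}.$$
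*In particular, $R_8/25\le\mathcal E\le2R_1$. The lower bound holds on an instance in $\mathbb R^{K+1}$ for every realization of the noise.*

For small $\delta$ and small steps, the contraction constants on both sides are close to 2.

*Proof.* The upper bound follows from Lemma 3.2 and Theorem 2.1. For the lower bound we may take $\ell=L/50$.

**Step 1: Weights.** Put $\kappa=2(1+\delta)^2$ and $d_j=\sigma\alpha_{j-1}$. Consider (3) with
$$F_k(a)=a-\kappa\alpha_k\phi(a),\qquad e_0=\Delta,\qquad e_j=\delta\ell d_j^2\quad(j\ge1),$$
and let $y$ be the resulting value of $R$. The errors in (4) are at most $25/\delta$ times these, so $y\ge\delta R_\kappa/25$.

Each $F_k$ is an increasing bijection of $\mathbb R_+$. Hence $Q$ is continuous and tends to infinity at $0$, so that $y>0$ and $Q(y)=1$. Write
$$z_k=z_k(y),\qquad\zeta_k=\sqrt{z_k},\qquad\lambda_k=e_k/z_k,\qquad\Lambda_k=\sum_{j\le k}\lambda_j.$$
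Then $z_{k+1}=z_k-\kappa\alpha_k\phi(z_k)$, $z_K=y$ and $\Lambda_K=1$.

**Step 2: The function.** Let $m(\zeta)=\sqrt{\phi(\bar\zeta^2)/(2\bar\zeta^2)}$, where $\bar\zeta=\max\{\zeta,\zeta_K\}$. This function is positive, nondecreasing, locally Lipschitz and at most $\sqrt{\ell/2}$. Let $v:\mathbb R\to\mathbb R$ solve $v'=m(v)$ with $v(0)=0$.

Where $v>\zeta_K$, differentiating $2v^2v'^2=\phi(v^2)$ gives $2v'^2+2vv''=\phi'(v^2)$ almost everywhere. Where $v<\zeta_K$, we have $v''=0$. Hence
$$v'^2\le\ell/2,\qquad0\le vv''\le\ell/2\quad\text{a.e.}$$

Let $\chi$ be a nonincreasing, $C^1$, piecewise quadratic function with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|,|\chi''|\le1$. For $(t,u)\in\mathbb R\times\mathbb R^K$, define
$$w(t,u)=v(t)-\sum_{j=1}^K\lambda_j\zeta_j\,\chi\Big(\delta\frac{v(t)}{\zeta_j}-\delta\Big)\chi\Big(\frac{2|u_j|}{d_j}\Big),\qquad f=(w_+)^2.$$
Then $w\le v$, $f^*=0$, and
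$$v'\le\partial_tw\le(1+\delta)v'.\tag{7}$$
On $\{w>0\}$ we obtain
$$\|\nabla f\|^2\ge4w^2v'^2\ge2w^2\phi(v^2)/v^2\ge2\phi(w^2).$$
Thus $f$ is $\phi$-PL.

**Step 3: Smoothness.** The gradient $\nabla f=2w_+\nabla w$ is locally Lipschitz and vanishes on $\{w\le0\}$. It therefore suffices to bound $\nabla^2f=2\nabla w\nabla w^\top+2w\nabla^2w$ almost everywhere on $\{w>0\}$.

We have $\lambda_j\zeta_j^2/d_j^2=\delta\ell$. On the support of the $j$-th summand, $w\le v\le3\zeta_j/\delta$. These two facts give
$$\|\nabla w\|^2\le2\ell+\sum_j\frac{4\lambda_j^2\zeta_j^2}{d_j^2}\le6\ell,\qquad w|\partial_t^2w|\le2vv''+3\delta v'^2\le\frac{5\ell}2,$$
$$w|\partial_{u_j}^2w|\le\frac{12\lambda_j\zeta_j^2}{\delta d_j^2}=12\ell,\qquad\sum_j(w\,\partial_t\partial_{u_j}w)^2\le\sum_j\frac{36\lambda_j^2\zeta_j^2v'^2}{d_j^2}\le18\ell^2.$$
Mixed derivatives in two different $u$-coordinates vanish. Hence $\|\nabla^2f\|\le12\ell+2(12+\sqrt{18})\ell<L$.

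**Step 4: The trajectory.** Start at $u^0=0$, with $t^0$ chosen so that $w(t^0,0)=\sqrt\Delta$. At step $k$, add $\pm\sigma$ to the gradient in coordinate $u_{k+1}$, with an independent fair sign.

Since $\partial_{u_j}f=0$ when $|u_j|\in\{0,d_j\}$, the $k$-th iterate has $|u_j^k|=d_j$ for $j\le k$ and $u_j^k=0$ for $j>k$. The function $W_k=w(\cdot,u^k)$ therefore contains only the summands with $j>k$. It is an increasing bijection of $\mathbb R$. Since $\zeta_j$ decreases in $j$,
$$W_k(t)\ge v(t)-(1-\Lambda_k)\zeta_k.\tag{8}$$

We prove by induction that $W_k(t^k)\ge\Lambda_k\zeta_k$. For $k=0$, we have $\sqrt\Delta=\sqrt{\lambda_0}\,\zeta_0\ge\lambda_0\zeta_0$.

Assume the claim for $k$, and choose $\bar t\le t^k$ with $W_k(\bar t)=\Lambda_k\zeta_k$. By (8), $v(\bar t)\le\zeta_k$. By (7), it follows that $2W_k'^2\le\kappa\phi(z_k)/(2z_k)$ on $(-\infty,\bar t]$. The map $t\mapsto t-\alpha_k\partial_tf(t,u^k)$ is nondecreasing because $\alpha_k\le1/L$. Consequently,
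$$W_k(t^{k+1})\ge W_k\big(\bar t-2\alpha_kW_k(\bar t)W_k'(\bar t)\big)\ge\Lambda_k\zeta_k\Big(1-\frac{\kappa\alpha_k\phi(z_k)}{2z_k}\Big)\ge\Lambda_k\zeta_{k+1},$$
where the last step uses $1-x/2\ge\sqrt{1-x}$.

If $v(t^{k+1})\le\zeta_{k+1}$, then $W_{k+1}(t^{k+1})=W_k(t^{k+1})+\lambda_{k+1}\zeta_{k+1}$, which gives the claim for $k+1$. Otherwise the claim follows from (8). At $k=K$ we conclude that $f(x^K)\ge\zeta_K^2=y$. ∎

### 3.3 The Analysis of RR

In RR, the noise cancels to first order over each epoch, so a different construction is needed. We use a valley with a smooth floor and corrugated walls. The excursions within an epoch reach the corrugations, which stop the descent until the step size is small enough.

**Theorem 3.4 (Worst-case error of RR).** *There are universal constants $c,C>0$ with the following property. Given $\phi,L,\sigma,\Delta$ and $N$, there is one instance in $\mathbb R^{N+1}$ on which*
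$$f(x^K)-f^*\ge cM_C$$
*for every $K$, every schedule and every sequence of permutations. For decaying schedules,*
$$cR_{C+1}\le cM_C\le\mathcal E\le\min\{2R_{1/2},\,4M_{1/4}\}.$$

*Proof.* **Step 1: The function.** Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and $\psi'=3$ on $[\frac14,\frac34]$. Fix a smooth $\psi_1:\mathbb R_+\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. The Hessian of $(t,u)\mapsto\psi(t)\psi_1(\|u\|)$ is bounded in operator norm, independently of the dimension. Choose a universal $b\ge7$ such that this norm is at most $b/20$, and set $c_0=1/(8b)$.

Let $G$ be the inverse of $a\mapsto\int_\Delta^a(2\sqrt{\phi(x)})^{-1}dx$, extended by zero to the left if necessary. Then
$$G(0)=\Delta,\qquad\inf G=0,\qquad G'=2\sqrt{\phi(G)},\qquad0\le G''\le2\ell\ \text{ a.e.}$$
Starting from $\tau_0=0$, define
$$G_m=G(\tau_m),\qquad g_m=G'(\tau_m),\qquad d_m=bg_m/L,\qquad\tau_{m+1}=\tau_m-d_m.$$
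Convexity of $G$, the bound $4b\ell/L\le\frac12$ and (5) give
$$G_{m+1}\ge G_m-\frac{4b}L\phi(G_m)\ge\max\{G_m/2,\ \Phi_{8b/L}(G_m)\}.\tag{9}$$
In particular $g_m>0$. Also $g_m\to0$, because $G$ is bounded below. For $(t,u)\in\mathbb R\times\mathbb R^N$, put
$$U(t,u)=\sum_{m\ge0}g_md_m\,\psi\Big(\frac{\tau_m-t}{d_m}\Big)\psi_1\Big(\frac{\|u\|}{d_m}\Big),\qquad f=G(t)+\frac L4\|u\|^2+U.$$

The summands are $(L/20)$-smooth and have disjoint supports. The series converges uniformly together with its gradient. So $U$ is $(L/20)$-smooth, $f$ is $L$-smooth, and $f^*=0$.

Both $U$ and $\nabla U$ vanish at $u=0$. Hence $0\le U\le L\|u\|^2/40$ and $\|\nabla U\|\le L\|u\|/20$. It follows that
$$\|\nabla f\|^2\ge\Big(\frac9{10}\Big)^2\Big(4\phi(G)+\frac{L^2\|u\|^2}4\Big)\ge2\phi(G)+\ell L\|u\|^2\ge2\phi(f).$$
Thus $f$ is $\phi$-PL.

Let $\xi_i$ be the $i$-th unit vector of $\mathbb R^N$ minus $(\frac1N,\dots,\frac1N)$. These vectors are the classical example for lower bounds in the Steinitz rearrangement lemma. We set $f_i=f+\sigma\langle\xi_i,u\rangle$ and $x^0=0$. This is an admissible instance.

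**Step 2: Excursions.** Consider epoch $k$, with inner step $\eta=\alpha_k/N$ and permutation $\pi$. Let $u_0,\dots,u_{N-1}$ be the $u$-parts of the points where gradients are evaluated. Put $n=\lfloor N/2\rfloor\ge N/3$.

At every point, $\nabla_uf$ equals $u$ times a scalar in $[0,L]$. Since $n\eta L\le\frac14$, for $0\le i<n$ we can write
$$u_{i+n}=\gamma_0u_i-\eta\sigma\sum_{l=1}^n\gamma_l\xi_{\pi(i+l)},\qquad\gamma_0,\dots,\gamma_n\in[\tfrac34,1].$$
The squared norm of the last sum is
$$\sum_{l=1}^n\gamma_l^2-\frac1N\Big(\sum_{l=1}^n\gamma_l\Big)^2\ge\Big(1-\frac nN\Big)\frac{9n}{16}\ge\frac N8.$$
So one of $u_i$ and $u_{i+n}$ has norm at least $\frac12\eta\sigma\sqrt{N/8}=\sqrt{\nu_k}/(4L)$. These $n$ pairs are disjoint.

Put $B=64b^2$. If $r_k\ge BG_m$, then $\nu_k\ge B\phi(G_m)=(4Ld_m)^2$. In that case, at least $N/3$ of the inner points satisfy $\|u\|\ge d_m$.

**Step 3: Traps.** On $Z_m=[\tau_m-\frac34d_m,\tau_m-\frac14d_m]$ we have $\partial_tf\le g_m-3g_m\psi_1(\|u\|/d_m)$. Define the depth
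$$D_m(t)=(\tau_m-d_m/4-t)_+/g_m.$$
The condition $D_m(t)\le b/(2L)$ says that $t$ lies in $Z_m$ or to its right.

An inner step from such a point increases $D_m$ by at most $\eta$. If also $\|u\|\ge d_m$, the new depth is at most $(D_m-2\eta)_+$. For $t\in Z_m$, both statements follow from the bound on $\partial_tf$. For larger $t$, compare with the right endpoint of $Z_m$, using that $t\mapsto t-\eta\partial_tf(t,u)$ is nondecreasing.

Suppose now that $D_m(t^k)\le3/(2L)$ at the start of epoch $k$. Then $D_m\le2/L\le b/(2L)$ throughout the epoch, and
$$D_m(t^{k+1})\le\begin{cases}\max\{D_m(t^k),\,1/(2L)\}&\text{if }r_k\ge BG_m,\\ D_m(t^k)+\alpha_k&\text{in all cases.}\end{cases}\tag{10}$$
To see the first bound, note that if the depth vanishes at some point of the epoch, it ends at most at $\alpha_k\le1/(2L)$. If it never vanishes, Step 2 bounds its total change by $\eta(N-3n)\le0$.

**Step 4: Counting progress.** Define $\vartheta_0=0$ and $m_k=\lfloor L\vartheta_k\rfloor$, with
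$$\vartheta_{k+1}=\begin{cases}\vartheta_k&\text{if }r_k\ge BG_{m_k},\\ \vartheta_k+\alpha_k&\text{otherwise.}\end{cases}$$
We claim that
$$D_{m_k}(t^k)\le\vartheta_k-\frac{m_k}L+\frac1{2L}.$$
The right side lies in $[\frac1{2L},\frac3{2L})$, and the claim holds for $k=0$. If $m_{k+1}=m_k$, it passes from $k$ to $k+1$ by (10). Otherwise $m_{k+1}=m_k+1$. Then $D_{m_k}(t^{k+1})\le2/L$ implies $t^{k+1}\ge\tau_{m_k+1}$, so $D_{m_{k+1}}(t^{k+1})=0$. This proves the claim. In particular,
$$f(x^K)\ge G(t^K)\ge G_{m_K+1}\ge G_{m_K}/2.$$

Fix $\varepsilon\in(0,\Delta]$. If $BG_{m_K}>\varepsilon$, then $f(x^K)\ge\varepsilon/(2B)$. Otherwise, let $j\ge1$ be the first index with $BG_{m_j}\le\varepsilon$. By (9), $G_{m_j}\ge\varepsilon/(2B)$. From epoch $j$ on, $\vartheta_k$ increases only when $r_k<\varepsilon$. Hence $m_K-m_j\le LS(\varepsilon)+1$, and (9) gives $G_{m_K}\ge\frac12\Phi_{8bS(\varepsilon)}(G_{m_j})$. By (5), in both cases,
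$$f(x^K)\ge\frac1{8B}\Phi_{8bS(\varepsilon)}(\varepsilon).$$

This proves the first assertion with $C=8b$ and $c=1/(8B)$. The remaining inequalities follow from Lemma 3.2, Theorem 2.1 and Proposition 2.4(b), which applies since $(C+1)\ell\alpha_k\le1$. ∎

For SGD, Theorems 3.3 and 2.1 and Proposition 2.4(a) give $\mathcal E\ge A_8/50\ge M_{16}/400$. Lemma 3.2 also gives $\mathcal E\le A_{1/2}$. Thus both methods satisfy
$$\mathcal E\ge cM_C\ \text{ for all schedules},\qquad\mathcal E\le4M_{1/4}\ \text{ for decaying schedules}.\tag{11}$$
The quantity $M_\gamma$ does not depend on the order of the steps. So if all noise floors are at most $\Delta$, the decreasing order is optimal up to these constants.

### 3.4 Constant, Polynomial, Exponential and Cosine Step Sizes

From now on, let $\phi=\phi_\theta$ with $\theta\in[\frac12,1]$, and put $q=2\theta-1$. Define
$$\varepsilon_*=\sup\{\varepsilon\in(0,\Delta]:\mu\varepsilon^qS(\varepsilon)\le1\}.$$

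**Corollary 3.5.** *For both methods and every schedule, $\mathcal E\ge ce^{-C}\varepsilon_*$. If $\theta>\frac12$ and the schedule is decaying, then $\mathcal E\le4(4/q)^{1/q}\varepsilon_*$.*

*Proof.* For $\varepsilon<\varepsilon_*$ we have $\Phi_{CS(\varepsilon)}(\varepsilon)\ge\varepsilon e^{-C\mu\varepsilon^qS(\varepsilon)}\ge\varepsilon e^{-C}$. Hence $M_C\ge e^{-C}\varepsilon_*$.

Now let $q>0$, so that $\Phi_h(\varepsilon)=(\varepsilon^{-q}+q\mu h)^{-1/q}$ for $\varepsilon\le\Delta$. If $\varepsilon>\varepsilon_*$, monotonicity of $S$ gives $\mu S(\varepsilon)\ge\varepsilon_*^{-q}$. Hence $\Phi_{S(\varepsilon)/4}(\varepsilon)\le(4/q)^{1/q}\varepsilon_*$. The same bound is trivial for $\varepsilon\le\varepsilon_*$. Both claims now follow from (11). ∎

We use the notation
$$(s,\varrho,\omega)=\Big(1,\frac{2\theta}{4\theta-1},\frac1{4\theta-1}\Big)\ \text{ for SGD},\qquad(s,\varrho,\omega)=\Big(\sqrt N,\frac\theta{3\theta-1},\frac1{3\theta-1}\Big)\ \text{ for RR},$$
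and $T=sK$. With $p,\beta>0$, the constant, exponential and cosine rules are
$$\alpha_k=\alpha,\qquad\alpha_k=\alpha(\beta/K)^{pk/K},\qquad\alpha_k=\alpha\Big[\frac{1+\cos(k\pi/K)}2\Big]^p.$$
Constants in $\lesssim$ and $\asymp$ may depend on $L,\mu,\sigma,\Delta,\theta,p,\beta$, but not on $K$, $N$ or $\alpha$. We assume that $K$ exceeds such a constant.

**Theorem 3.6 (Exact rates).** *The following statements hold for both methods.*

(a) *Every schedule has $\mathcal E\gtrsim T^{-\omega}$. More precisely, for a universal $c'>0$,*
$$\mathcal E\ge c'\min\Big\{\Delta,\Big(\frac{L\sigma^2}{\mu^2K}\Big)^\omega\Big\}\ \text{ for SGD},\qquad\mathcal E\ge c'\min\Big\{\Delta,\Big(\frac{L^2\sigma^2}{\mu^3NK^2}\Big)^{\omega/2}\Big\}\ \text{ for RR}.$$

(b) *Let $\theta>\frac12$. Take the constant or cosine rule with $\alpha=sT^{-\varrho}$, or the polynomial rule $\alpha_k=s^{1-\varrho}(k+k_0)^{-\varrho}$ with $1\le k_0\le K$. If the schedule is decaying, then $\mathcal E\asymp T^{-\omega}$.*

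(c) *Every exponential schedule has $\mathcal E\gtrsim(\log K/T)^\omega$. For $\theta>\frac12$, this order is attained by every decaying exponential schedule with $p\ge\varrho$ and $\alpha\ge s(\log K/T)^\varrho$.*

(d) *Every cosine schedule has $\mathcal E\gtrsim\big(\alpha/(sT^{2p})\big)^{\omega/(2p+\varrho)}$.*

(e) *Let $\theta=\frac12$. For every $\alpha$, the constant rule has $\mathcal E\gtrsim(\log T/T)^\omega$, and the cosine rule has $\mathcal E\gtrsim((\log T)^{1/(2p+1)}/T)^\omega$. The rule $\alpha_k=12/(\mu(k+k_0))$, with a sufficiently large constant $k_0$, has $\mathcal E\asymp T^{-\omega}$, provided $K\ge N$ in the case of RR.*

The proof is in Appendix A. Any nonincreasing schedule whose first step is below a suitable constant is decaying. For RR, part (b) therefore needs only $K\gtrsim N^{1-1/(2\theta)}$, with the same condition on $k_0$. For $\theta=\frac12$, the upper bounds matching (c) and the first two claims of (e) are those of JLMQ. Part (d) also matches their rates for cosine steps with a fixed $\alpha$.

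**Remark 3.7.** JLMQ allow the variance bound $\sigma^2+\mathsf A(f-f^*)$. In their descent estimates, this multiplies $\nu_k$ by $1+\mathsf Aa_k/\sigma^2$. If the schedule is nonincreasing and $\nu_0(1+\mathsf A\Delta/\sigma^2)\le\phi(\Delta)/2$, induction gives $a_k\le\Delta$. Our upper bounds then hold with $\sigma^2+\mathsf A\Delta$ in place of $\sigma^2$. The condition $\ell\le c_0L$ does not affect the orders of the upper bounds in Theorem 3.6, since $\mu$ may be decreased.

**Remark 3.8.** The lower bounds concern the step size ranges of Section 3.1 and functions with Lipschitz gradients, in dimension $K+1$ or $N+1$. We make no claim for larger steps, fixed dimension or higher smoothness. For RR with a schedule that is not decaying, we prove $cM_C\le\mathcal E\le2R_{1/2}$, but not that the two sides match.

## Appendix A. Derivations for the Four Step Size Rules

**Proof of Theorem 3.6.** For $\varepsilon\le\Delta$, the condition $r_k<\varepsilon$ is equivalent to $\alpha_k<X(\varepsilon)$, where
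$$X(\varepsilon)=\frac{2\mu\varepsilon^{2\theta}}{L\sigma^2}\ \text{ for SGD},\qquad X(\varepsilon)=\frac{\sqrt{2\mu N}\,\varepsilon^\theta}{L\sigma}\ \text{ for RR}.$$
In both cases $X(\varepsilon)\asymp s\varepsilon^{\varrho/\omega}$ and $q\omega=1-\varrho$. Hence
$$\varepsilon^qKX(\varepsilon)\asymp T\varepsilon^{1/\omega}.\tag{12}$$
By Corollary 3.5, parts (a)–(d) reduce to estimates of $\varepsilon_*$.

(a) Use $S(\varepsilon)\le KX(\varepsilon)$ and solve $\mu\varepsilon^qKX(\varepsilon)=1$.

(b) In each of the three schedules, at least $\lfloor K/2\rfloor$ steps are of order $sT^{-\varrho}$. Let $\varepsilon=C_1T^{-\omega}$ with a large constant $C_1$. If $\varepsilon>\Delta$, then $\varepsilon_*\le\varepsilon$ trivially. Otherwise these steps lie below $X(\varepsilon)$, so $S(\varepsilon)\gtrsim T^{1-\varrho}=T^{q\omega}$, with a constant independent of $C_1$. Since $q>0$, we get $\mu\varepsilon^qS(\varepsilon)>1$ for large $C_1$. Thus $\varepsilon_*\le\varepsilon$. The lower bound is part (a).

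(c) The ratio $\gamma=(\beta/K)^{p/K}$ satisfies $1-\gamma\asymp\log K/K$. Summing a geometric series gives $S(\varepsilon)\le X(\varepsilon)/(1-\gamma)$. The lower bound follows from (12).

For the upper bound, put $x=s(\log K/T)^\varrho\ge(\log K/K)^\varrho$. For large $K$ we have $\gamma\ge\frac12$. We also have $\alpha\gamma^K\le x/4$, because $p\ge\varrho$ and $\alpha\le1/L$. Since $\alpha\ge x$, the first step not exceeding $x$ is at least $x/2$. The steps not exceeding $x$ therefore sum to at least
$$\frac{x}{4(1-\gamma)}\asymp(T/\log K)^{q\omega}.$$
Now argue as in (b), with $T/\log K$ in place of $T$.

(d) We have $\alpha_k=\alpha\sin^{2p}\big(\frac\pi2(1-\frac kK)\big)\ge\alpha(1-k/K)^{2p}$. So at most $K(X(\varepsilon)/\alpha)^{1/(2p)}$ steps lie below $X(\varepsilon)$. By (12),
$$\varepsilon^qS(\varepsilon)\lesssim T(s/\alpha)^{1/(2p)}\,\varepsilon^{(2p+\varrho)/(2p\omega)}.$$
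Solving for $\varepsilon$ gives the claim.

(e) Here $\varrho=1$ and $\Phi_h(a)=ae^{-\mu h}$. For the constant and cosine rules, (11) gives $\mathcal E\ge c\Delta e^{-C\mu\alpha K}$. If $\alpha K\le\omega\log T/(2C\mu)$, this is at least $c\Delta T^{-\omega/2}$, which proves both lower bounds.

Otherwise $\alpha/s\gtrsim\log T/T$, and the cosine bound follows from (d). For the constant rule, $S(\varepsilon)=0$ whenever $X(\varepsilon)\le\alpha$. Hence $\varepsilon_*\gtrsim(\alpha/s)^\omega\gtrsim(\log T/T)^\omega$.

For the polynomial rule, we have $r_j\asymp(s(j+k_0))^{-\omega}$. The integral test gives $e^{-\mu H_j/4}\le\big(\frac{j+k_0}{K+k_0}\big)^3$. Since $\omega\le2$, estimate (6) with $\kappa=\frac12$ and $\gamma=\frac14$ yields $\mathcal E\lesssim T^{-\omega}+K^{-3}$. The last term is at most $T^{-\omega}$ for SGD, and for RR when $K\ge N$. The lower bound is again part (a). ∎

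## References

- K. Ahn, C. Yun, and S. Sra. SGD with shuffling: Optimal rates without component convexity and large epoch requirements. *NeurIPS*, 2020.
- J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 25:463–483, 1954.
- L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798, 2026.
- I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.
- X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021.
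- B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- L. Jiang, X. Li, A. Milzarek, and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.
- X. Li, Z. Zhuang, and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.
- S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.
- M. Neri and T. Powell. A computational study of a class of recursive inequalities. arXiv:2207.14559, 2022.
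- W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

*Correction to the abstract.* Its last sentence should read: for PL exponents $\theta>\frac12$, the logarithms in the known rates can be removed for constant, polynomial and cosine step sizes, and cannot be removed for exponential step sizes (Table 1 and Theorem 3.6).
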